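\documentclass{article}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\snet}{\mathcal{S}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\products}{\mathcal{P}}
\newcommand{\ad}{\mathcal{A}}

\title{A Single Obstruction to Equilibrium\\ in Social Networks with Multiple Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Apt, Markakis and Simon showed that adding or removing one product at one node of a social network can destroy all pure Nash equilibria. We determine the directed graphs on which this can happen for some choice of weights, thresholds and product sets. They are exactly the graphs in which a cycle is reached from the source nodes by three disjoint paths, and they can be recognized in polynomial time. On every other graph each network has a pure Nash equilibrium, whatever the number of products. One can be computed in polynomial time and reached from universal abstention with each agent moving at most once. The existence result extends to non-additive monotone influence. We also study the analogue of the Braess paradox, in which some improvement path triggered by a new product leaves everybody worse off. A strongly connected graph other than a bidirected tree admits this paradox if and only if it has two disjoint cycles.
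\end{abstract}

\section{Introduction}
\label{sec:intro}

The Braess paradox was discovered in one small road network, and that network later turned out to be its only cause. Milchtaich \cite{Mil06} proved that an undirected two-terminal network admits the paradox, for some cost functions, exactly when Braess's network is embedded in it. A directed version, with a polynomial-time test, is given in \cite{CGS16}.

Apt, Markakis and Simon \cite{AMS13} found four related paradoxes in the threshold model of \cite{AM11}, in which agents choose among several products and gain from agreeing with their neighbours. A network is \emph{vulnerable} if an additional product can make the agents worse off, and \emph{inefficient} if withdrawing a product can make them better off. It is \emph{fragile} if an additional product destroys all pure Nash equilibria, and \emph{unsafe} if a withdrawal does. They asked which classes of networks are free of these paradoxes. They settled the case of simple cycles and gave a sufficient condition against vulnerability when there are no source nodes.

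Our main result answers this question for fragile and unsafe networks on all directed graphs. The examples in \cite{AMS13} are built on a triangle fed by three source nodes, taken from Simon and Apt \cite{SA12}. Call a subdivision of this graph a \emph{triskelion}. We prove that it is the only obstruction: a graph carries a fragile network, an unsafe network, or a network with no pure Nash equilibrium if and only if it contains a triskelion. In its absence we compute in polynomial time an equilibrium that the agents can reach from universal abstention without ever revising a choice.

The substance of this result is the existence of equilibria. Simon and Apt \cite{SA12} showed that deciding existence is NP-complete. They proved existence for acyclic graphs, for graphs without source nodes, and for networks whose source nodes can all be served by two products. These three existence results are special cases of Corollary~\ref{cor:rainbow} below. Graphs without triskelions form a much wider class. For instance, take a tree, replace each edge by an arbitrary strongly connected graph through its two ends, and attach any number of source nodes to the nodes of the tree. Our proof does not use additivity of influence, so it covers general monotone payoffs as well.

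We also show that triskelions can be detected in polynomial time. This needs an argument, since finding a directed cycle through two prescribed nodes is already NP-hard \cite{FHW80}.

Our second result concerns vulnerability, in the form in which \emph{some} improvement path ends in a worse equilibrium. We characterize the graphs that admit it among those in which no strongly connected component is a non-trivial bidirected tree. For strongly connected graphs in this class the criterion is the presence of two disjoint cycles. We do not characterize the variants that quantify over \emph{all} improvement paths.

Several other works are related. Raskin and Nikitenkov \cite{RN16} constructed networks that are vulnerable in the strongest sense, which solved the open problem of \cite{AMS13}. Apt, Simon and Wojtczak \cite{ASW19} studied coordination games without abstention on several families of graphs. They showed that a weighted simple cycle has an equilibrium if at most two nodes have individual preferences, and may have none with three. Our theorem finds the same boundary between two and three on arbitrary graphs, in the model with abstention. In interdomain routing, the absence of a \emph{dispute wheel} guarantees a stable state \cite{GSW02}. A dispute wheel resembles a triskelion, but it is defined through the preferences and its paths need not be disjoint.

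Section~\ref{sec:prelim} fixes the definitions. In Section~\ref{sec:fra} we state the main theorem and construct the paradoxical networks. Section~\ref{sec:graphs} describes the graphs without triskelions, and Section~\ref{sec:exist} constructs equilibria on them. Section~\ref{sec:vul} treats the other two paradoxes, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Graphs}

Graphs are finite, directed and without self loops. Paths and cycles are directed and simple, and a cycle may have two nodes. Disjoint always means node-disjoint. If $j \to i$ is an edge, then $j$ is a \bfe{neighbour} of $i$. We write $N(i)$ for the set of neighbours of $i$ and call $i$ a \bfe{source node} if $N(i)=\emptyset$.

A \bfe{component} is a strongly connected component. A \bfe{block} is a block of the undirected graph underlying a component with at least two nodes, that is, a maximal connected subgraph of it with no cut node of its own. We identify components and blocks with their sets of nodes. A path between two nodes of a block cannot leave it, so every block is strongly connected.

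\subsection{Social network games}

We use the model of \cite{AM11,SA12}. A \bfe{network} $\snet$ on a graph $G=(V,E)$ consists of
\begin{itemize}
\item weights $w_{ji}\in[0,1]$ on the edges, with $\sum_{j\in N(i)}w_{ji}\le 1$ for each $i$,
\item a finite set $\products$ of \bfe{products} and a non-empty $P(i)\subseteq\products$ for each $i$,
\item \bfe{thresholds} $\theta(i,t)\in(0,1]$ for $t\in P(i)$.
\end{itemize}
In the game $\game(\snet)$ each node, or \bfe{agent}, $i$ picks a strategy $s_i\in P(i)\cup\{t_0\}$, where $t_0$ stands for abstention. For a joint strategy $s$ let $\ad_t(s):=\{i\mid s_i=t\}$. The payoff $p_i(s)$ of an abstaining agent is $0$. A source node that adopts a product receives a constant $c_0>0$. Any other agent $i$ that adopts $t$ receives
\[
\sum_{j\in N(i)\cap\ad_t(s)}w_{ji}-\theta(i,t).
\]

A \bfe{Nash equilibrium}, always pure here, is a joint strategy at which no agent can strictly gain by changing only its own strategy. An \bfe{improvement path} is a maximal sequence of such strictly profitable changes. We write $i:t$ for the move of $i$ to $t$, and $\overline{t_0}$ for universal abstention.

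\subsection{Paradoxes}

The following notions are from \cite{AMS13}. An \bfe{expansion} of $\snet$ adds one product, with a threshold, to one set $P(i)$. A \bfe{contraction} removes one. Write $s>_s s'$ if every agent is strictly better off in $s$ than in $s'$. Write $s>_w s'$ if some agent is strictly better off in $s$ and none is worse off. The network $\snet$ is
\begin{itemize}
\item \bfe{fragile} if it has a Nash equilibrium and some expansion has none,
\item \bfe{unsafe} if it has a Nash equilibrium and some contraction has none,
\item $\exists w$-\bfe{vulnerable} if, in some expansion, an improvement path leads from a Nash equilibrium $s$ of $\game(\snet)$ to a Nash equilibrium $s'$ with $s>_w s'$, and $\exists s$-\bfe{vulnerable} if this holds with $s>_s s'$,
\item $\exists s$-\bfe{inefficient} if, in some contraction, an improvement path leads from a Nash equilibrium $s$ of $\game(\snet)$ to a Nash equilibrium $s'$ with $s'>_s s$. Here the agent that lost a product moves first, to any remaining strategy.
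\end{itemize}

\section{Fragile and unsafe networks}
\label{sec:fra}

A \bfe{rooted graph} is a graph with a set of designated nodes, the \bfe{roots}, which have no incoming edges. A \bfe{triskelion} consists of a cycle and three pairwise disjoint paths, its \bfe{legs}, each of which starts at a root and meets the cycle exactly in its last node; see Figure~\ref{fig:tri}. Any three disjoint paths from the roots to a cycle can be truncated to form a triskelion. In the graph of a network the roots are the source nodes.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,scale=0.9]
\node (x1) at (90:1) {$x_1$};
\node (x2) at (330:1) {$x_2$};
\node (x3) at (210:1) {$x_3$};
\node[draw] (r1) at (90:2.3) {};
\node[draw] (r2) at (330:2.5) {};
\node[draw] (r3) at (210:2.5) {};
\draw[->] (r1)--(x1);
\draw[->] (r2)--(x2);
\draw[->] (r3)--(x3);
\draw[->] (x1) to[bend left=35] (x2);
\draw[->] (x2) to[bend left=35] (x3);
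\draw[->] (x3) to[bend left=35] (x1);
\end{tikzpicture}
\caption{\label{fig:tri}A triskelion. Squares are roots and arrows are paths.}
\end{figure}

\begin{theorem}
\label{thm:main}
For every graph $G$ the following are equivalent.
\begin{enumerate}[(i)]
\item $G$ contains no triskelion.
\item Every network on $G$ has a Nash equilibrium.
\item Every network on $G$ has an improvement path from $\overline{t_0}$ to a Nash equilibrium in which each agent moves at most once.
\item No network on $G$ is fragile.
\item No network on $G$ is unsafe.
\end{enumerate}
These conditions can be tested in polynomial time. When they hold, a path as in (iii) can be computed in polynomial time for every network on $G$ with rational data.
\end{theorem}

The proof is completed at the end of Section~\ref{sec:exist}. We begin with the easier direction, which carries \cite[Example~2]{SA12} and the fragile and unsafe networks of \cite{AMS13} over to any graph with a triskelion.

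\begin{lemma}
\label{lem:bad}
If $G$ contains a triskelion, then some network on $G$ has no Nash equilibrium, some network on $G$ is fragile, and some network on $G$ is unsafe. Three products, positive weights and a constant threshold suffice.
\end{lemma}

\begin{proof}
Let $x_1,x_2,x_3$ be the ends of the legs in cyclic order, with indices read cyclically in $\{1,2,3\}$. Let $L_k$ be the $k$th leg without $x_k$. Let $C_k$ be the possibly empty part of the cycle strictly between $x_k$ and $x_{k+1}$. Put $P(x_k):=\{t_k,t_{k-1}\}$, so that $P(x_1)=\{t_1,t_3\}$. Give the nodes of $L_k\cup C_k$ the product set $\{t_k\}$ and all remaining nodes the set $\{t_1\}$.

All thresholds are $0.2$. The edges of the legs have weight $0.3$ and those of the cycle have weight $0.5$. The other edges into any node have positive weights of sum at most $0.1$.

A non-source node of $L_k\cup C_k$ has a unique best response: $t_k$ if its predecessor in the triskelion plays $t_k$, and $t_0$ otherwise. The predecessor of $x_k$ on the cycle cannot play $t_k$. So $x_k$ also has a unique best response. It is $t_{k-1}$ if its predecessor on the cycle plays $t_{k-1}$. Failing that, it is $t_k$ if its predecessor on the leg plays $t_k$, and $t_0$ otherwise.

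In a Nash equilibrium all of $L_k$ would play $t_k$. Then, for each $k$, the node $x_{k+1}$ would play $t_{k+1}$ if and only if $x_k$ did not play $t_k$. These three conditions are inconsistent, so this network $\snet$ has no Nash equilibrium.

The best responses above do not depend on the nodes outside the triskelion. Hence an assignment of best responses on the triskelion extends to a Nash equilibrium: let the other nodes start at $t_0$ and adopt $t_1$ one at a time while this is profitable.

Remove $t_3$ from $P(x_1)$. Let each $L_k$ play $t_k$, let $x_1,C_1,x_2$ play $t_1$, let $C_2$ abstain, and let $x_3,C_3$ play $t_3$. These are best responses. The modified network has $\snet$ as an expansion, so it is fragile.

Alternatively, add $t_2$ to the product set of the source node of $L_1$ and let that node play $t_2$. Let $L_2,x_2,C_2,x_3$ play $t_2$, let $L_3$ play $t_3$, and let the rest of the triskelion abstain. These are again best responses. This network has $\snet$ as a contraction, so it is unsafe.
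\end{proof}

\section{Graphs without triskelions}
\label{sec:graphs}

For a set $U$ of nodes of a rooted graph, let $\partial U$ consist of the members of $U$ that are roots or have a neighbour outside $U$. Every path from a root to $U$ meets $\partial U$. Counting the contribution of each node to the two sides gives
\begin{equation}
\label{eq:sub}
|\partial(U\cup U')|+|\partial(U\cap U')|\le|\partial U|+|\partial U'|.
\end{equation}

\begin{note}
\label{note:menger}
If there is no triskelion, then every cycle lies in a set $L$ with $|\partial L|\le2$.
\end{note}

\begin{proof}
By Menger's theorem some set $T$ of at most two nodes meets all paths from the roots to the cycle. Let $L$ be the set of nodes that cannot be reached from a root by a path disjoint from $T$. It contains the cycle, and $\partial L\subseteq T$.
\end{proof}

We want to merge these sets along overlapping cycles. For this we first remove the parts of the graph that have a single entrance. A \bfe{pocket} is a pair $(v,W)$ with $W\neq\emptyset$, $v\notin W$ and $\partial(W\cup\{v\})\subseteq\{v\}$. To \bfe{shrink} it, add an edge $v\to j$ for each $j\notin W\cup\{v\}$ that has a neighbour in $W$, unless this edge is present, and delete $W$.

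\begin{lemma}
\label{lem:shrink}
Suppose every node is reachable from a root. Shrinking a pocket preserves this property. The new graph contains a triskelion if and only if the old one does.
\end{lemma}

\begin{proof}
Let $U:=W\cup\{v\}$. A path from a root can enter $U$ only at $v$. This gives the first claim, and shows that every node of $W$ is reachable from $v$ within $U$. So each new edge can be replaced by a path through $W$. In a triskelion every node has exactly one outgoing edge. A triskelion of the new graph therefore uses at most one new edge, and yields a triskelion of the old graph.

Conversely, take a triskelion of the old graph. Its cycle is not contained in $U$, since otherwise all legs would contain $v$. So if we walk backwards from a node of $W$, along a leg or along the cycle, we meet $v$ before leaving $U$. The last node of a leg cannot lie in $W$, for then $v$ would be a second common node of that leg and the cycle. It follows that the nodes of the triskelion in $W$, if any, form one subpath that directly follows $v$ and contains no end of a leg. Bypassing it by a single edge gives a triskelion of the new graph.
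\end{proof}

\begin{lemma}
\label{lem:blocks}
A rooted graph without pockets contains a triskelion if and only if there are three disjoint paths from the roots to some block.
\end{lemma}

\begin{proof}
Every cycle lies in a block, which gives one direction. For the other, suppose there is no triskelion and let $H$ be a block. Take a cycle $C$ in $H$ and, by Note~\ref{note:menger}, a maximal set $L\supseteq C$ with $|\partial L|\le2$. It suffices to show that $H\subseteq L$.

First, every cycle $C'$ with two nodes in $L$ is contained in $L$. Indeed, take $L'\supseteq C'$ with $|\partial L'|\le2$. Since $|L\cap L'|\ge2$ and there are no pockets, $|\partial(L\cap L')|\ge2$. By \eqref{eq:sub} we get $|\partial(L\cup L')|\le2$, so $L'\subseteq L$ by maximality.

Let $H_0$ be the component containing $C$ of the subgraph induced by $H\cap L$, and suppose $x\in H\setminus H_0$. Take in $H$ a path from some $u\in H_0$ to $x$ and a path from $x$ to some $u'\in H_0$, each with only one node in $H_0$. If $u\ne u'$, their concatenation contains a path from $u$ to $u'$ that has inner nodes, all outside $H_0$. A path from $u'$ to $u$ within $H_0$ closes it to a cycle. This cycle lies in $H\cap L$ by the previous paragraph, and hence in $H_0$, a contradiction.

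So $u=u'$ for every choice of the two paths. Call this node $a(x)$. It is the only node of $H_0$ that can be joined to $x$ by an edge in either direction. Also $a(x)=a(x')$ whenever $x\to x'$ is an edge within $H\setminus H_0$. Thus, ignoring directions, the connected part of $H\setminus H_0$ containing $x$ is attached to $H_0$ only at $a(x)$. As $|H_0|\ge2$, the node $a(x)$ is a cut node of $H$, which is impossible. Hence $H=H_0\subseteq L$.
\end{proof}

\begin{corollary}
\label{cor:test}
One can decide in polynomial time whether a rooted graph contains a triskelion.
\end{corollary}

\begin{proof}
Delete the nodes that are not reachable from the roots. A pocket $(v,W)$ then exists exactly when deleting $v$ makes some other nodes unreachable, and these nodes can be taken as $W$. Shrink pockets until none remains, and test each block by a maximum flow computation. Lemmas~\ref{lem:shrink} and~\ref{lem:blocks} give correctness.
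\end{proof}

\section{Networks without triskelions}
\label{sec:exist}

We construct an equilibrium by eliminating agents. Elimination does not preserve additive payoffs, so we work in a larger class of games. We also need a stronger induction hypothesis. In an arbitrary equilibrium a cycle can sustain a product on its own, and then acts on later agents like an additional source node. We exclude this by requiring that every adoption can be traced back to an agent who needs no support.

\subsection{Monotone games}

A \bfe{monotone game} $\Gamma$ consists of a graph $D$ on a non-empty set $V$ of agents, a finite set $\products$ of products, and functions $f_{i,t}:2^V\to[0,\infty)$ for $i\in V$ and $t\in\products$. The value $f_{i,t}(X)$ depends only on $X\cap N(i)$ and weakly increases with $X$. Each agent chooses from $\products\cup\{t_0\}$. Its payoff $p_i(s)$ is $f_{i,t}(\ad_t(s))$ if it plays the product $t$, and $0$ if it abstains. So $s$ is a Nash equilibrium if and only if $f_{i,t}(\ad_t(s))\le p_i(s)$ for all $i$ and $t$.

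An agent $i$ is a \bfe{seed} of $t$ if $f_{i,t}(\emptyset)>0$. The rooted graph $\Gamma^+$ is obtained from $D$ by adding one root for each product that has seeds, with an edge to each of its seeds.

A set $X$ is \bfe{$t$-grounded} if it can be listed as $i_1,\dots,i_m$ so that
\[
f_{i_k,t}(\{i_1,\dots,i_{k-1}\})>0\qquad\text{for }k=1,\dots,m.
\]
A \bfe{grounded equilibrium} is a Nash equilibrium $s$ in which $\ad_t(s)$ is $t$-grounded for every product $t$. We use three immediate facts.
\begin{itemize}
\item In a grounded equilibrium every adopter has a positive payoff.
\item Every member of a $t$-grounded set is reachable within that set from a seed of $t$.
\item Unions of $t$-grounded sets are $t$-grounded. So each $Y\subseteq V$ has a largest $t$-grounded subset $M$. It can be found greedily, and $f_{i,t}(M)=0$ for $i\in Y\setminus M$.
\end{itemize}

\begin{theorem}
\label{thm:mono}
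If $\Gamma$ is a monotone game and $\Gamma^+$ contains no triskelion, then $\Gamma$ has a grounded equilibrium. One can be computed with a number of steps, including evaluations and comparisons of payoffs, that is polynomial in $|V|$ and $|\products|$.
\end{theorem}

The induction has two base cases. The second adapts the argument of \cite[Theorem~4]{SA12} so as to keep the equilibrium grounded.

\begin{lemma}
\label{lem:base}
A monotone game has a grounded equilibrium if it has one agent, or if at most two products have seeds.
\end{lemma}

\begin{proof}
A single agent takes a best product if its value is positive, and abstains otherwise.

Suppose that no product other than $a$ and $b$ has seeds, adding worthless products if necessary. Start with $A=\emptyset$, and let $B$ always denote the largest $b$-grounded subset of $V\setminus A$. While some $i\notin A$ satisfies $f_{i,a}(A)>f_{i,b}(B)$, add it to $A$. The set $A$ remains $a$-grounded. Since $A$ grows and $B$ shrinks, the inequality persists for every added agent.

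At the end let $A$ play $a$, let $B$ play $b$, and let the others abstain. The members of $A$ prefer $a$ to $b$. Each $i\notin A$ has payoff $f_{i,b}(B)\ge f_{i,a}(A)$. Every other product is worth $0$ to all agents.
\end{proof}

\subsection{Three reductions}

Let $U\subseteq V$, and let $\sigma$ assign strategies to a set of agents outside $U$ that includes all outside neighbours of $U$. We write $\Gamma[U\mid\sigma]$ for the monotone game on the subgraph induced by $U$ with the functions $X\mapsto f_{i,t}(X\cup\ad_t(\sigma))$. We omit $\sigma$ when it is empty.

\begin{lemma}
\label{lem:split}
Suppose that $\emptyset\ne U\subsetneq V$ and no edge of $D$ enters $U$. Let $\sigma$ be a grounded equilibrium of $\Gamma[U]$, and let $\Gamma':=\Gamma[V\setminus U\mid\sigma]$. Every grounded equilibrium of $\Gamma'$ forms with $\sigma$ a grounded equilibrium of $\Gamma$. If $\Gamma^+$ has no triskelion, neither has $(\Gamma')^+$.
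\end{lemma}

\begin{proof}
For the first claim, the payoffs in $U$ do not depend on the other agents, and the adopters in $U$ can be listed first. For the second, suppose $i$ is a seed of $t$ in $\Gamma'$ but not in $\Gamma$. Then $i$ has a neighbour in $\ad_t(\sigma)$. So $\Gamma^+$ has a path from the root of $t$ to $i$ with all inner nodes in $\ad_t(\sigma)$. These sets are disjoint for different products. Hence the three legs of a triskelion in $(\Gamma')^+$ yield three disjoint legs in $\Gamma^+$.
\end{proof}

Call a monotone game $\Gamma'$ on a proper subset of $V$ a \bfe{reduct} of $\Gamma$ if
\begin{itemize}
\item every grounded equilibrium of $\Gamma'$ extends to one of $\Gamma$, and
\item $(\Gamma')^+$ contains a triskelion only if $\Gamma^+$ does.
\end{itemize}
In the next two lemmas a set $W$ is absorbed by one agent $v$. This agent values a product by the payoff it would get after $W$ has reacted. To preserve groundedness, it may count that reaction only for products that have a positive value without it.

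\begin{lemma}
\label{lem:pocket}
Suppose every node of $\Gamma^+$ is reachable from a root, and $(v,W)$ is a pocket of $\Gamma^+$ with $v\in V$. Then $\Gamma$ has a reduct on $V\setminus W$.
\end{lemma}

\begin{proof}
The set $W$ contains no roots and no seeds, and all its neighbours lie in $W\cup\{v\}$. Let $F_t$ be the largest $t$-grounded set of $\Gamma[W\mid v:t]$. Shrink the pocket, and for $j\neq v$ and $X\subseteq V\setminus W$ define
\begin{align*}
f'_{j,t}(X)&:=\begin{cases}f_{j,t}(X\cup F_t)&\text{if }v\in X,\\ f_{j,t}(X)&\text{otherwise,}\end{cases}\\
f'_{v,t}(X)&:=\begin{cases}f_{v,t}(X\cup F_t)&\text{if }f_{v,t}(X)>0,\\ 0&\text{otherwise.}\end{cases}
\end{align*}
This is a monotone game $\Gamma'$ with the same seeds as $\Gamma$. So $(\Gamma')^+$ results from shrinking the pocket in $\Gamma^+$, and Lemma~\ref{lem:shrink} applies.

Let $s'$ be a grounded equilibrium of $\Gamma'$. Extend it to $s$ as follows. If $v$ plays a product $t$, then $F_t$ plays $t$. All other members of $W$ abstain. Listing $F_t$ directly after $v$ shows that the sets of adopters are grounded.

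To a member of $W$, every product other than $s_v$ is worth $0$. If $s_v=t$ is a product, it has a positive value in $W$ exactly on $F_t$. So the members of $W$ play best responses. For $j\notin W\cup\{v\}$, every strategy has the same value in $s$ as in $s'$. Finally, $v$ has the same payoff in $s$ as in $s'$, because adopters in $s'$ have positive payoffs. A product $c\ne s_v$ would give it $f_{v,c}(\ad_c(s'))\le f'_{v,c}(\ad_c(s'))$. Hence $s$ is a Nash equilibrium.
\end{proof}

A \bfe{branch} is a pair $(v,W)$ with $v\in V$ and $\emptyset\ne W\subseteq V\setminus\{v\}$ such that $D$ has no edge, in either direction, between $W$ and $V\setminus(W\cup\{v\})$. It is \bfe{thin} if
\begin{enumerate}[(a)]
\item at most one product has seeds in $W$, or
\item exactly one agent in $W$ is a seed, possibly of many products.
\end{enumerate}
Equivalently, one node covers all edges of $\Gamma^+$ from the roots to $W$. We eliminate thin branches from the leaves inwards, much as one solves graphical games on trees \cite{KLS01}.

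\begin{lemma}
\label{lem:branch}
If $(v,W)$ is a thin branch, then $\Gamma$ has a reduct on $V\setminus W$.
\end{lemma}

\begin{proof}
The argument is to be read first for type (a) and then for type (b), which uses the result for type (a). For $x\in\products\cup\{t_0\}$ let $\Gamma_x:=\Gamma[W\mid v:x]$. For a product $c\ne x$, the functions for $c$ in $\Gamma_x$ are those of $\Gamma$, restricted to subsets of $W$. In $\Gamma_c$ they are at least as large.

\smallskip
\noindent\emph{Step 1: each $\Gamma_x$ has a grounded equilibrium $e^x$.}
For type (a), at most two products have seeds in $\Gamma_x$, so Lemma~\ref{lem:base} applies. For type (b), let $q$ be the seed in $W$. In $\Gamma_x$ no product other than $x$ has a seed in $W\setminus\{q\}$. So either $W=\{q\}$, or $(q,W\setminus\{q\})$ is a branch of type (a) in $\Gamma_x$ and $\Gamma_x$ has a reduct with one agent. In both cases Lemma~\ref{lem:base} gives $e^x$.

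\smallskip
\noindent\emph{Step 2: these equilibria can be chosen so that}
\begin{equation}
\label{eq:persist}
\ad_c(e^x)\subseteq\ad_c(e^c)\qquad\text{for all products $c$ and all $x\ne c$.}
\end{equation}
Start with any choice. Call $c$ \emph{exposed} if $\ad_c(e^x)\ne\emptyset$ for some $x\ne c$. Let $M_c$ be the largest $c$-grounded set of $\Gamma_c$. It contains $\ad_c(e^x)$ for every $x$. Let $m^c$ be the joint strategy in which $M_c$ plays $c$ and the rest of $W$ abstains.

We claim that $m^c$ is a grounded equilibrium of $\Gamma_c$ when $c$ is exposed. By the choice of $M_c$, only a move of some $i$ to a product $d\ne c$ needs checking, and it yields $f_{i,d}(\emptyset)$. Fix $x\ne c$ with $\ad_c(e^x)\neq\emptyset$. This set contains a seed of $c$ in $\Gamma$. For type (a) it follows that $f_{i,d}(\emptyset)=0$. For type (b) this value is $0$ unless $i=q$. Moreover $q$ plays $c$ in the equilibrium $e^x$, so
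\[
f_{q,d}(\emptyset)\le f_{q,c}(\ad_c(e^x))\le f_{q,c}(M_c\cup\{v\}).
\]
The last term is the payoff of $q$ in $m^c$, which proves the claim.

Now replace $e^c$ by $m^c$ for all exposed $c$ simultaneously. If afterwards $\ad_c(e^x)\ne\emptyset$ for some $x\ne c$, then $e^x$ was not replaced. So $c$ is exposed and $\ad_c(e^x)\subseteq M_c=\ad_c(e^c)$. This gives \eqref{eq:persist}.

\smallskip
\noindent\emph{Step 3: the reduct.}
Let $F_c:=\ad_c(e^c)$ and $Z_c:=\bigcup_{x\ne c}\ad_c(e^x)$. The set $Z_c$ is $c$-grounded in $\Gamma$, and $Z_c\subseteq F_c$ by \eqref{eq:persist}. Define $\Gamma'$ on the subgraph induced by $V\setminus W$ by changing only the functions of $v$:
\[
f'_{v,c}(X):=\begin{cases}f_{v,c}(X\cup F_c)&\text{if }f_{v,c}(X\cup Z_c)>0,\\0&\text{otherwise.}\end{cases}
\]
These functions are monotone, and $f'_{v,c}(X)\ge f_{v,c}(X\cup Z_c)$.

An edge of $(\Gamma')^+$ that is not in $\Gamma^+$ leads from the root of some $c$ to $v$. In that case $v$ has a neighbour in $Z_c$, so the edge can be replaced by a path through $Z_c$. A triskelion uses at most one such edge, as its legs are disjoint. So a triskelion in $(\Gamma')^+$ yields one in $\Gamma^+$.

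Let $s'$ be a grounded equilibrium of $\Gamma'$, let $x:=s'_v$, and let $s:=(s',e^x)$. All agents other than $v$ play best responses in $s$. The payoff of $v$ is the same in $s$ as in $s'$, because adopters in $s'$ have positive payoffs. For a product $c\ne x$,
\[
f_{v,c}(\ad_c(s))\le f_{v,c}(\ad_c(s')\cup Z_c)\le f'_{v,c}(\ad_c(s'))\le p_v(s).
\]
So $s$ is a Nash equilibrium. For $c\ne x$, both $\ad_c(s')$ and $\ad_c(e^x)$ are $c$-grounded in $\Gamma$, and hence so is their union. If $x$ is a product, list first $Z_x$, then $\ad_x(s')$, and then $F_x\setminus Z_x$. This shows that $\ad_x(s)$ is $x$-grounded.
\end{proof}

\subsection{Existence of Nash equilibria}

It remains to show that, outside the base cases, one of the reductions applies.

\begin{lemma}
\label{lem:unavoidable}
Suppose that $D$ is strongly connected with at least two nodes, that at least three products have seeds, and that $\Gamma^+$ has no triskelion. Then $\Gamma^+$ has a pocket $(v,W)$ with $v\in V$, or $\Gamma$ has a thin branch.
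\end{lemma}

\begin{proof}
If $(v,W)$ were a pocket with $v$ a root, then $W\subseteq V$ and no edge of $D$ would enter $W$. So $W=V$ and $v$ would be the only root, contrary to the assumption. We may therefore suppose that $\Gamma^+$ has no pockets. By Lemma~\ref{lem:blocks}, no block is reached from the roots by three disjoint paths.

Suppose first that $V$ is a single block. The edges from the roots to $V$ contain no matching of size three. By K\H{o}nig's theorem they are covered by at most two nodes. There are at least three roots, each with an edge, so the cover contains an agent $v$. Then $(v,V\setminus\{v\})$ is a thin branch.

Otherwise take a block $H$ that contains exactly one cut node $v$ of the undirected graph underlying $D$. Both $(v,H\setminus\{v\})$ and $(v,V\setminus H)$ are branches. Form a bipartite graph between the roots and $H$ by taking all edges that leave the roots and redirecting to $v$ those that end outside $H$. Every agent outside $H$ has a path to $v$ that avoids $H\setminus\{v\}$. So a matching of size three would give three disjoint paths from the roots to $H$.

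Hence this bipartite graph has a cover $T$ with $|T|\le2$. As before, $T$ contains an agent, and so at most one root. If $v\in T$, then $T\setminus\{v\}$ covers all edges from the roots to $H\setminus\{v\}$, and the first branch is thin. If $v\notin T$, then every root with an edge into $V\setminus H$ belongs to $T$, and the second branch is thin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
We use induction on $|V|$. By Lemma~\ref{lem:base} we may assume that $|V|\ge2$ and at least three products have seeds. If $D$ is not strongly connected, take $U$ as in Lemma~\ref{lem:split}. The rooted graph of $\Gamma[U]$ is a subgraph of $\Gamma^+$. So we can solve $\Gamma[U]$ and then $\Gamma[V\setminus U\mid\sigma]$ by induction. If $D$ is strongly connected, every node of $\Gamma^+$ is reachable from a root. Lemmas~\ref{lem:pocket}--\ref{lem:unavoidable} then provide a reduct, to which the induction hypothesis applies.

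Each recursive step partitions the agents or removes some of them, so there are fewer than $2|V|$ calls. Each call makes polynomially many graph operations and evaluations of its own payoff functions. In particular, Lemma~\ref{lem:branch} uses Lemma~\ref{lem:base} only $O(|\products|^2)$ times.

We must also check that evaluating a derived function does not cause repeated branching. Every construction above obtains a new function $f'$ from one earlier function $f$ in the following way. From $X$ and stored sets one forms sets $X_1\subseteq X_2$ such that $f'(X)>0$ if and only if $f(X_1)>0$, in which case $f'(X)=f(X_2)>0$. So a positivity test for $f'$ takes one positivity test for $f$. Computing a value of $f'$ known to be positive takes one such computation for $f$. An evaluation at any depth therefore needs two chains of $O(|V|)$ set operations and at most two evaluations of an original function.
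\end{proof}

For networks we obtain the following statement, which also takes the products of the source nodes into account.

\begin{corollary}
\label{cor:rainbow}
Let $\snet$ be a network on $G$, and choose $\pi(i)\in P(i)$ for each source node $i$. Suppose that no triskelion of $G$ starts at three source nodes with pairwise different chosen products. Then $\pi$ extends to a Nash equilibrium that is reached from $\overline{t_0}$ by an improvement path in which each agent moves at most once. For rational data such a path can be computed in polynomial time.
\end{corollary}

\begin{proof}
Define a monotone game $\Gamma$ on $G$. For a source node $i$ let $f_{i,\pi(i)}:=c_0$. For any other node $i$ and $t\in P(i)$ let
\[
f_{i,t}(X):=\max\Big\{0,\ \sum_{j\in N(i)\cap X}w_{ji}-\theta(i,t)\Big\}.
\]
All remaining functions are $0$. Since thresholds are positive, the seeds of $t$ are the source nodes $i$ with $\pi(i)=t$. So $\Gamma^+$ has no triskelion, and Theorem~\ref{thm:mono} gives a grounded equilibrium $s$, which extends $\pi$.

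Each adopter in $s$ has a positive payoff. It therefore uses a product from its own set and has the same payoff in $\game(\snet)$. Source nodes have their maximal payoff, and for the other nodes no deviation is worth more in $\game(\snet)$ than in $\Gamma$. So $s$ is a Nash equilibrium of $\game(\snet)$. The lists that witness groundedness, taken one product after another, form the required path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Corollary~\ref{cor:rainbow}, (i) implies (iii), which implies (ii). Expansions and contractions leave the graph unchanged, so (ii) implies (iv) and (v). By Lemma~\ref{lem:bad}, each of (iv) and (v) implies (i). The algorithmic claims follow from Corollaries~\ref{cor:test} and~\ref{cor:rainbow}.
\end{proof}

\section{Vulnerable and inefficient networks}
\label{sec:vul}

Vulnerability refers to an arbitrary initial equilibrium, so self-sustaining cycles now count alongside source nodes. Call a set of nodes \bfe{anchored} if each of its members is a source node or has a neighbour in the set. In a Nash equilibrium the adopters of each product form an anchored set, because thresholds are positive. Call a component \bfe{contested} if it meets two disjoint anchored sets.

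A cycle is \bfe{long} if it has at least three nodes. A component has no long cycle exactly when it is a \bfe{bidirected tree}, that is, a tree with each edge present in both directions.

\begin{theorem}
\label{thm:vul}
Let $G$ be a graph in which every component with more than one node contains a long cycle.
\begin{enumerate}[(i)]
\item Some network on $G$ is $\exists w$-vulnerable if and only if $G$ has a contested component.
\item Some network on $G$ is $\exists s$-vulnerable if and only if $G$ has a component that contains two disjoint cycles and from which every node is reachable.
\end{enumerate}
In both parts three products suffice, and the `only if' direction holds for all graphs.
\end{theorem}

The construction starts from the following configuration.

\begin{lemma}
\label{lem:config}
Let $K$ be a contested component with a long cycle. There are disjoint anchored sets $A,B$ that cover $K$ and a path
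\[
x\to y_0\to\dots\to y_k\to r\qquad(k\ge0)
\]
in $K$ such that $x\in A$, all its other nodes lie in $B$, and the edge $y_k\to r$ lies on a long cycle.
\end{lemma}

\begin{proof}
Take disjoint sets $A,B$, each minimal among the anchored sets that meet $K$. Walk backwards within $A$ from a node of $K$. The walk either closes a cycle in $K$ or leaves $K$ for good. By minimality, $A$ is the node set of a cycle in $K$ or has exactly one node in $K$. The same holds for $B$. We may \emph{grow} either set by adding a node outside $A\cup B$ that has a neighbour in that set. This keeps the sets disjoint and anchored.

We first arrange that some long cycle in $K$ has an edge with both ends in $A$ or both ends in $B$. Let $Z$ be a long cycle in $K$.

If $Z\subseteq A\cup B$, then one of the sets has two nodes $u,u'$ on $Z$, and so is the node set of a cycle. If that cycle is long, we are done. Otherwise $u$ and $u'$ are joined in both directions. One of the two segments of $Z$ between them has an inner node, and one of these two edges closes it to a suitable long cycle.

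If $Z\not\subseteq A\cup B$, grow one set along a shortest path from $(A\cup B)\cap K$ to $Z$, so that $A\cup B$ meets $Z$ without containing it. Then add an uncovered node of $Z$ whose predecessor on $Z$ is covered to the set of that predecessor.

Now grow the sets until they cover $K$. After renaming, a long cycle $Z$ in $K$ has an edge with both ends in $B$. If $Z$ meets $A$, walking backwards along $Z$ from that edge gives consecutive nodes $x\in A$ and $y_0,r\in B$. Otherwise let $x,y_0,\dots,y_k$ be a shortest path from $A\cap K$ to $Z$, and let $r$ be the successor of $y_k$ on $Z$.
\end{proof}

The necessity argument below localizes the one in \cite[Section~7]{AMS13} to a single component. The construction uses a device from \cite[Section~3]{AMS13}: an agent that has lost its support may switch to an unsupported product with a lower threshold. This is a profitable move, though not a best response.

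\begin{proof}[Proof of Theorem~\ref{thm:vul}]
\emph{Necessity.} Suppose that adding $t$ to $P(v)$ gives an improvement path from a Nash equilibrium $s$ to a Nash equilibrium $s'$ with $s>_w s'$. The first move is $v:t$. Let $K$ be the component of $v$. Nodes not reachable from $v$ never move and keep their payoffs. They include all neighbours of $K$ outside $K$.

Some neighbour of $v$ that plays $t$ in $s$ must abandon it, since otherwise
\[
p_v(s')\ge p_v(t,s'_{-v})\ge p_v(t,s_{-v})>p_v(s).
\]
That neighbour lies in $K$. Suppose $K$ is not contested. Then all members of $K$ play $t$ or $t_0$ in $s$. Consider the first move in $K$ that is not from $t_0$ to $t$, made by an agent $i$. Until then, the value of $t$ to $i$ has not decreased and the values of the other products have not changed. If $s_i=t$, then $t$ is still a best response. If $s_i=t_0$, then $i$ has a non-negative payoff and all strategies other than $t$ are worth at most $0$. In both cases the move is not profitable. So $K$ is contested.

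If $s>_s s'$, then every node is reachable from $v$, so no edge enters $K$. Being contested, $K$ has at least two nodes and hence no source node. Each anchored set that meets $K$ then contains a cycle in $K$. So $K$ has two disjoint cycles.

\smallskip
\noindent\emph{Sufficiency.} Let $K$ be the given component. It is contested in both parts, so take $A,B,x,y_0,\dots,y_k,r$ from Lemma~\ref{lem:config}. In part (i) let $T:=K$. In part (ii) let $T:=V$ and grow $A,B$ until they cover $V$.

Choose a spanning tree of $T$, directed away from $r$, that contains the path from $r$ to $y_k$ along the long cycle. Then $y_k$ is not a child of $r$. For each non-source node $i\in A\cup B$ choose a neighbour $g(i)$ in the same set, with $g(r)=y_k$ and $g(y_j)=y_{j-1}$ for $j\ge1$.

Weights and thresholds are given in units of $1/6$. Start with all weights $0$. Add $1$ to each edge $g(i)\to i$, add $1$ to the edge $x\to y_0$, and add $4$ to each tree edge. The total weight into a node is at most $6$. The only edge of positive weight into $r$ is $y_k\to r$, of weight $1$.

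The nodes of $B$ have the product $b$ and all other nodes have the product $a$. We call this a node's \emph{own} product. The nodes of $T$ also have a third product $c$. For a non-source node $i\in A\cup B$, the threshold of its own product is the total weight it receives from its own set, minus $\varepsilon_i$. Here $\varepsilon_r=1/4$. For $i\ne r$ we put $\varepsilon_i=0$ in part (i) and $\varepsilon_i=1/4$ in part (ii). Let $\theta(r,c)=1/2$ and let all remaining thresholds be $3$.

Let $s$ be the joint strategy in which the nodes of $A\cup B$ and the source nodes play their own products, and the others abstain. It is a Nash equilibrium, in which each non-source node $i\in A\cup B$ receives $\varepsilon_i$. Add $a$ to $P(y_0)$, with threshold equal to the total weight that $y_0$ receives from $A$, minus $1/2$. The moves
\[
y_0:a,\quad y_1:t_0,\quad\dots,\quad y_k:t_0,\quad r:c
\]
are then profitable. Indeed, $y_0$ obtains $1/2$, each later $y_j$ has lost the support of $g(y_j)$, and $r$ goes from $-3/4$ to $-1/2$.

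Next process the nodes of the tree in breadth-first order. When $i$ is processed it plays $c$, and its parent, if any, abstains. Let all children of $i$ move to $c$, and then let $i$ move to $t_0$.

These moves are profitable as well. A child obtains at least $4-3=1$. Just before its move it has at most $1/2$. To see this, note that the only node to have newly adopted $a$ or $b$ is $y_0$. It has an edge of positive weight to a member of $A$ only if it is that member's parent, and in that case it now plays $c$. As for $i$, its payoff before abstaining is at most $2-3<0$ if $i\ne r$. It is $-1/2$ if $i=r$, because $y_k$ is not a child of $r$.

Now all of $T$ abstains. In part (ii) there are no source nodes, so we have reached the Nash equilibrium $\overline{t_0}$, and every payoff has fallen from $1/4$ to $0$.

In part (i), let agents with negative payoffs abstain one at a time until there are none. Nobody plays $c$, every remaining adopter plays as in $s$, and both $x$ and $y_k$ abstain. Hence no strategy gives a non-source node a positive payoff, and we have reached a Nash equilibrium. The payoff of $r$ has fallen and all other payoffs are as in $s$.
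\end{proof}

\begin{corollary}
\label{cor:strong}
Let $G$ be strongly connected and not a bidirected tree. If $G$ has two disjoint cycles, then some network on $G$ is $\exists s$-vulnerable. Otherwise no network on $G$ is even $\exists w$-vulnerable.
\end{corollary}

\begin{proof}
As $G$ has no source nodes, it is contested exactly when it has two disjoint cycles. Apply Theorem~\ref{thm:vul}.
\end{proof}

The graphs without two disjoint cycles were described by McCuaig \cite{McC93}. For completeness we record the simpler situation for the fourth paradox, where the cycle example of \cite[Section~8]{AMS13} extends directly.

\begin{note}
\label{note:ineff}
Some network on $G$ is $\exists s$-inefficient if and only if $G$ has a cycle from which every node is reachable.
\end{note}

\begin{proof}
If a contraction at $v$ makes everybody strictly better off, then every node is reachable from $v$, and $v$ is not a source node. So $v$ lies on a cycle as required.

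Conversely, extend the cycle to a spanning subgraph in which every node has one incoming edge and is reachable from the cycle. Give these edges weight $1$ and all others weight $0$. Give every node the products $a$ and $b$, with thresholds $2/3$ and $1/3$. Universal adoption of $a$ is a Nash equilibrium. Remove $a$ at a node of the cycle and let that node take $b$. The others can follow one by one, and every payoff rises from $1/3$ to $2/3$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

For the existence of equilibria, the triangle with three source nodes plays the role that Braess's network plays in routing. Its subdivisions account for all graphs on which a Nash equilibrium can fail to exist, and hence for all graphs that carry fragile or unsafe networks. By Theorem~\ref{thm:mono}, non-additive monotone influence creates no further obstruction, as long as only source nodes gain from adopting a product without support.

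Two questions remain open. First, Theorem~\ref{thm:vul} does not decide the graphs in which the relevant contested components are bidirected trees. Second, we have no characterization for the other variants defined in \cite{AMS13}, in particular those in which every improvement path must be harmful or infinite. Triskelions alone cannot provide one, since the $\forall w$-vulnerable and $\forall$-fragile examples of that paper have only two source nodes.

\end{document}
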